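# Quantitative Robustness of the Estimation Error of Law Invariant Risk Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Xu and Ma showed that the law of a plug-in risk estimator is Lipschitz in the law of the data whenever the risk functional is Lipschitz for a Fortet–Mourier metric. Confidence intervals depend on a finer object, the law of the error multiplied by $\sqrt N$. We ask when this law is robust, uniformly in the sample size $N$, and find that the answer depends only on the bias. For an arbitrary cash additive functional, a Hölder modulus for the mean of the normalized error passes to its whole law, up to a logarithm that cannot be removed. Any Dini modulus forces continuous differentiability, and the Dini condition is sharp. For Lipschitz functionals, Hölder robustness of the error is equivalent to each of the following: a bias of order $N^{-1/2-\gamma}$, a Hölder continuous influence function, a polynomial rate for the bootstrap, and a polynomial rate of normal approximation. For a spectral risk measure with spectrum $\sigma$, bounded or not, the corresponding index of robustness is the Hölder exponent of $\sqrt{u(1-u)}\,\sigma(u)$.

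**Keywords.** Quantitative robustness, estimation error, Fortet–Mourier metric, bias, iterated resampling, spectral risk measures.

## 1 Introduction

The risk $\varrho(P)$ of a loss with law $P$ is usually estimated by $\varrho(P_N)$, where $P_N$ is an empirical distribution. Noisy data come from a nearby law $Q$, and the conclusions drawn from them should change little. Cont et al. [2] and Krätschmer et al. [3] study this requirement qualitatively. Following Guo and Xu [4], Wang, Xu and Ma [1] make it quantitative. They bound the Kantorovich distance between the laws of $\varrho(P_N)$ and $\varrho(Q_N)$ by a multiple of the Fortet–Mourier distance between $P$ and $Q$. Kania [5] has since computed the exact Kantorovich modulus of a coherent risk functional on a bounded interval.

These results protect the point estimate. Its error bar is determined by the law of $\sqrt N(\varrho(P_N)-\varrho(P))$, for which the bound of [1] grows like $\sqrt N$. Which risk measures admit a bound that does not depend on $N$?

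For the mean, such a bound follows from the Wasserstein contraction used by Bickel and Freedman [6]. Other positive results start from differentiability, as in the work of Cuevas and Romo [7] on qualitative robustness of the bootstrap and the limit theorems of [8]. In the converse direction, Dümbgen [9] and Fang and Santos [10] characterize bootstrap consistency among functionals that are already directionally differentiable. Van der Vaart [11] derives pathwise differentiability from the existence of a regular estimator that converges jointly with the score. These converses are asymptotic and give no modulus for the derivative.

On laws with a fixed finite support, the expected plug-in estimator is a Bernstein polynomial. There the inverse theorems of approximation theory deduce smoothness from a small bias [12, 13]; see Jiao and Han [14] for their statistical use. This is the closest precedent for our method. Our question requires bounds that are independent of the number of atoms, compare laws with different supports, and control the whole error distribution. The contributions are as follows.

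First, we reconstruct a functional from its biases by iterated resampling, and deduce that robustness of the mean of the error implies robustness of its law (Theorem 4.1). No convexity, Lipschitz continuity or differentiability is assumed.

Second, we show that the logarithm and the Dini condition in that theorem are sharp (Proposition 4.1).

Third, we characterize Hölder robustness of the error for all functionals that are Lipschitz in the sense of [1] (Theorem 4.2). This includes a converse to the bootstrap delta method in which no directional derivative is assumed.

Fourth, we compute the index of error robustness of every spectral risk measure (Theorem 5.1). It takes all values in $[0,1/2]$ even on bounded spectra, where the index of [1] is always $1$.

Section 2 states the problem and Section 3 develops the resampling tools. Section 4 contains the general results and Section 5 the applications. The counterexamples are constructed in the appendices.

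## 2 Problem statement

Fix $p\ge1$ and a closed interval $I$, possibly all of $\mathbb R$. Write $P(x)$ for the distribution function of $P$, and put $c(x)=\max\{1,|x|\}^{p-1}$ and $\Phi(x)=\int_0^xc$. Two laws are always coupled by $X=P^{-1}(U)$ and $Y=Q^{-1}(U)$, with $U$ uniform on $(0,1)$. The empirical laws $P_N,Q_N$ are built from independent copies $(X_i,Y_i)$ of $(X,Y)$. On the set $\mathcal M_1^p$ of laws with a finite $p$-th moment, the Fortet–Mourier metric is

$$d(P,Q)=d_{FM,p}(P,Q)=\int c(x)|P(x)-Q(x)|\,dx=\mathbb E|\Phi(X)-\Phi(Y)|.$$

Under any other coupling the last expression is an upper bound for $d$. The case $p=1$ is the Kantorovich metric $d_K$.

Define the normalized error, its law and its mean by

$$T_N(P)=\sqrt N\big(\varrho(P_N)-\varrho(P)\big),\qquad R_N(P)=\operatorname{law}T_N(P),\qquad b_N(P)=\mathbb E\,T_N(P).$$

They satisfy

$$|b_N(P)-b_N(Q)|\le d_K(R_N(P),R_N(Q))\le\|T_N(P)-T_N(Q)\|_2. \tag{2.1}$$

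A *modulus* is a continuous non-decreasing function $h:\mathbb R_+\to\mathbb R_+$ with $h(0)=0$.

**Definition 2.1 (Robust error).** The functional $\varrho$ has *robust error* on a class $\mathscr M$, with modulus $h$, if

$$d_K(R_N(P),R_N(Q))\le h(d(P,Q))\qquad\text{for all }P,Q\in\mathscr M\text{ and }N\ge1.$$

If $\varrho$ is $L$-Lipschitz for $d$, the coupling gives the counterpart of the bound in [1]:

$$\mathbb E|T_N(P)-T_N(Q)|\le2L\sqrt N\,d(P,Q). \tag{2.2}$$

In Sections 3 and 4 we work on the class $\mathscr D$ of finitely supported laws on $I$. The constants involve

$$J(P)=\int c(x)\sqrt{P(x)(1-P(x))}\,dx,\qquad M_r(P)=\int(1+|x|)^r\,dP.$$

For Lipschitz $\varrho$, the bounds on $T_N$, $R_N$ and $b_N$ extend to all laws in $\mathcal M_1^p$ supported in $I$ for which these constants are finite. To see this, truncate and round the laws so that the constants converge, and use (2.2) and Fatou's lemma.

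**Definition 2.2 (Smoothness).** We call $\varrho$ *smooth* if, for all distinct $x_1,\dots,x_k\in I$, the map $w\mapsto\varrho(\sum w_i\delta_{x_i})$ is $C^1$ on the relative interior of the simplex. Its *influence function* at an atom $x$ of $P\in\mathscr D$ is
$$\iota_P(x)=\frac{d}{d\theta}\varrho\big((1-\theta)P+\theta\delta_x\big)\Big|_{\theta=0}.$$

For smooth $\varrho$ we have $\int\iota_P\,dP=0$, and $T_N(P)-N^{-1/2}\sum_i\iota_P(X_i)\to0$ in probability by the finite-dimensional delta method. The central limit theorem and Fatou's lemma then give

$$\|\iota_P(X)-\iota_Q(Y)\|_2\le\liminf_N\|T_N(P)-T_N(Q)\|_2. \tag{2.3}$$

## 3 Iterated resampling and the bias

### 3.1 Reconstruction of a functional

For a function $f$ of finitely supported laws $\mu$ on any set, let $B_nf(\mu)=\mathbb Ef(\mu_n)$. Thus $b_n=\sqrt n(B_n\varrho-\varrho)$. Products of these operators describe repeated resampling, as in the iterated bootstrap [15].

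Suppose $P^*$ is obtained from $P$ by resampling successively with sizes $m_1,m_2,\dots$. The successive values of the distribution function at $x$ form a martingale, whose $k$-th increment has variance at most $P(x)(1-P(x))/m_k$. Hence

$$\mathbb EP^*=P,\qquad\mathbb E\,d(P^*,P)\le J(P)\Big(\sum_k1/m_k\Big)^{1/2}. \tag{3.1}$$

We use the sizes $\dots,4^{j+2},4^{j+1},4^j$, in that order. This infinite chain is defined through its genealogy, as in population genetics [16]. Let $\pi_k:\{1,\dots,4^k\}\to\{1,\dots,4^{k+1}\}$ be independent uniform random maps. The fibres of $\pi_{l-1}\circ\dots\circ\pi_j$ partition $\{1,\dots,4^j\}$. These partitions coarsen as $l$ grows, so they are eventually constant.

Let $W_1,\dots,W_{4^j}$ be the final block sizes divided by $4^j$, padded with zeros. With $Z_i$ i.i.d. from $\mu$ and independent of $W$, put

$$\mu^{(j)}=\sum_{i\le4^j}W_i\delta_{Z_i},\qquad S_jf(\mu)=\mathbb Ef(\mu^{(j)})=\lim_{l\to\infty}B_{4^l}\cdots B_{4^j}f(\mu).$$

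The last equality holds for every $f$, because only finitely many laws can occur. It follows that $S_j=S_{j+1}B_{4^j}$ and that (3.1) holds for these chains too. On each simplex, $S_jf$ is a polynomial in the weights.

**Lemma 3.1.** *Suppose $\varrho:\mathscr D\to\mathbb R$ is continuous on the closed simplex of laws on each finite subset of $I$. Put $\ell(x)=\varrho(\delta_x)$ and $f_j=S_{j+1}b_{4^j}$. Then*

$$\varrho(P)=\int\ell\,dP-\sum_{j\ge0}2^{-j}f_j(P). \tag{3.2}$$

**Proof.** We have $S_j\varrho-S_{j+1}\varrho=S_{j+1}(B_{4^j}\varrho-\varrho)=2^{-j}f_j$ and $S_0\varrho(P)=\int\ell\,dP$. By (3.1) and continuity, $S_j\varrho(P)\to\varrho(P)$. Sum over $j$. ∎

### 3.2 A variance inequality

The function $f_j$ averages a statistic of only $4^{j+1}$ observations. The next lemma turns this into a bound that does not depend on the support. It plays the role of Bernstein's inequality in the classical dyadic proof of inverse theorems.

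**Lemma 3.2.** *Let $g=S_jf$ and $m=4^j$. Then*

$$N\operatorname{Var}g(\mu_N)\le\min\{m,N\}\operatorname{Var}f\big((\mu_N)^{(j)}\big).$$

*The influence function of $g$ at $\mu$ has squared $L^2(\mu)$ norm at most $m\operatorname{Var}f(\mu^{(j)})$.*

**Proof.** Let $Z_1,\dots,Z_N$ be the sample. Write $(\mu_N)^{(j)}=\sum_{i\le m}W_i\delta_{Z_{K_i}}$, with the $K_i$ independent and uniform on $\{1,\dots,N\}$. Let $F$ be the value of $f$ at this law. Let $\Pi$ be the partition of $\{1,\dots,m\}$ by equal values of $K_i$. It has $q\le\min\{m,N\}$ blocks.

Given $(W,\Pi)$, the indices assigned to the blocks form a uniform $q$-tuple of distinct indices. So $\mathbb E[F\mid Z,W,\Pi]$ is a U-statistic of order $q$ in $Z$. Its variance in $Z$ is at most $q/N$ times the variance of its kernel [17, Theorem 5.2], hence at most $(q/N)\operatorname{Var}(F\mid W,\Pi)$.

Averaging these U-statistics over $(W,\Pi)$ gives $g(\mu_N)$. The first claim follows because variance is convex and $\mathbb E\operatorname{Var}(F\mid W,\Pi)\le\operatorname{Var}F$. For the second claim let $N\to\infty$, using that $S_jf$ and $S_j(f^2)$ are polynomials. ∎

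Given $P,Q\in\mathscr D$, let $\mu$ be the law of $(X,Y)$, and let $P_j^*,Q_j^*$ be the marginals of $(\mu_N)^{(j+1)}$. This random law has mean $\mu$, so Jensen's inequality gives

$$\|d(P_j^*,Q_j^*)\|_q\le\|\Phi(X)-\Phi(Y)\|_q,\qquad q\ge1. \tag{3.3}$$

Let $a_j$ be the standard deviation of $b_{4^j}(P_j^*)-b_{4^j}(Q_j^*)$.

**Proposition 3.1.** *Let $\varrho$ be as in Lemma 3.1.*

*(i) For all $P,Q\in\mathscr D$ and $N\ge1$,*
$$\|T_N(P)-T_N(Q)\|_2\le|b_N(P)-b_N(Q)|+\|\ell(X)-\ell(Y)\|_2+2\sum_{4^j\le N}a_j+2\sup_ja_j.$$

*(ii) If $\sum_j\sup_P\operatorname{sd}b_{4^j}(P^{(j+1)})<\infty$ whenever $P$ ranges over the laws on a fixed finite set, then $\varrho$ is smooth.*

**Proof.** Part (i). Separate the mean of $T_N(P)-T_N(Q)$ and expand the centred part by (3.2). The linear term has norm at most $\|\ell(X)-\ell(Y)\|_2$. Lemma 3.2, applied to laws on $I^2$, bounds the $j$-th term:
$$2^{-j}\sqrt N\operatorname{sd}\big(f_j(P_N)-f_j(Q_N)\big)\le\min\{2,2^{-j}\sqrt N\}\,a_j.$$
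Finally, $\sum_{4^j>N}2^{-j}\sqrt N\le2$.

Part (ii). By Lemma 3.2, the influence function of $2^{-j}f_j$ has $L^2(P)$ norm at most $2\operatorname{sd}b_{4^j}(P^{(j+1)})$. So the series of gradients in (3.2) converges uniformly on compact subsets of each open simplex. ∎

## 4 Statistical robustness of the error

### 4.1 From the mean to the law

We can now reverse the inequalities in (2.1).

**Theorem 4.1.** *Let $\varrho:\mathscr D\to\mathbb R$ be any functional, and let $h$ be a modulus with $h^2$ concave. Suppose that*

$$|b_N(P)-b_N(Q)|\le h(d(P,Q))\qquad\text{for all }P,Q\in\mathscr D\text{ and }N\ge1. \tag{4.1}$$

*(i) With $t=d(P,Q)$ and $J=\max\{J(P),J(Q)\}$, for every $N$,*

$$\|T_N(P)-T_N(Q)\|_2\le\|\ell(X)-\ell(Y)\|_2+3h(t)+6\int_0^{4J}\frac{h(u\wedge t)}u\,du. \tag{4.2}$$

*(ii) If the Dini condition $\int_0^1h(u)\,du/u<\infty$ holds, then $\varrho$ is smooth, and $\|\iota_P(X)-\iota_Q(Y)\|_2$ obeys the same bound.*

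For a cash additive functional, $\ell(x)-\ell(y)=x-y$. The first term in (4.2) is then at most $\sqrt{|I|t}$ if $I$ is bounded. If $p\ge2$ it is at most $2\sqrt t$, since $|x-y|^2\le4|\Phi(x)-\Phi(y)|$. For $h(t)=Kt^\alpha$ with $0<\alpha\le1/2$, the other terms are at most
$$Kt^\alpha\big(3+6/\alpha+6\log_+(4J/t)\big).$$
Thus the law of the error has the same Hölder exponent as its mean, up to a logarithm. Exponents above $1/2$ fail already for the sample mean, by Theorem 5.1 below.

**Proof.** Since $\varrho(P)=\int\ell\,dP-b_1(P)$, condition (4.1) supplies the continuity required in Lemma 3.1.

Part (i). By (4.1), (3.3) and the concavity of $h^2$, we have $a_j\le h(t)$. If $4^j\le N$, then (3.1) gives
$$\mathbb E\,d(P_j^*,P)\le J\,(1/N+4^{-j}/3)^{1/2}\le2^{1-j}J.$$
Hence $\|b_{4^j}(P_j^*)-b_{4^j}(P)\|_2\le h(2^{1-j}J)$, and likewise for $Q$. For these $j$ we therefore have $a_j\le2h(t\wedge2^{1-j}J)$. Since
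$$\sum_{j\ge0}h(t\wedge2^{1-j}J)\le\frac1{\log2}\int_0^{4J}\frac{h(u\wedge t)}u\,du$$
and $4/\log2<6$, Proposition 3.1(i) yields (4.2).

Part (ii). In the same way, $\operatorname{sd}b_{4^j}(P^{(j+1)})\le h(2^{-j}J(P))$. The function $J$ is bounded on each simplex, so Proposition 3.1(ii) and (2.3) apply. ∎

A risk functional is *monetary* if it is monotone and cash additive. The next result shows that Theorem 4.1 is sharp among Lipschitz monetary functionals. We do not claim that the examples are convex.

**Proposition 4.1.** *Let $p=1$.*

*(i) Let $h$ be a modulus with $h^2$ concave and $\int_0^1h(u)\,du/u=\infty$. There is a $2$-Lipschitz monetary functional that has robust error, with modulus $Ch$, on the laws on $[-3,3]$, and that lacks a one-sided directional derivative in the weights of a four-point law.*

*(ii) Let $0<\alpha\le1/2$ and $I=[0,1]$. There are $C,c_0>0$ such that, for arbitrarily small $\tau$, some $2$-Lipschitz monetary functional satisfies (4.1) with $h(t)=Ct^\alpha$, while*
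$$\liminf_Nd_K(R_N(P),R_N(Q))\ge c_0\,\tau^\alpha\log(1/\tau)$$
*for some $P,Q\in\mathscr D$ with $d_K(P,Q)=\tau/3$.*

The two parts are proved in Appendices A and B.

### 4.2 A characterization for Lipschitz functionals

In this subsection, $A\lesssim A'$ means that $A\le C(M_r(P)+M_r(Q))A'$ for all $P,Q\in\mathscr D$, with $C$ and $r$ independent of the laws and of all indices. The term in $Q$ is omitted when only one law is involved. On a bounded interval this is an ordinary uniform bound.

Products and powers of the $M_r$ are absorbed by increasing $r$. If $\mathbb EP^*=P$, then $\mathbb EM_r(P^*)^q\le M_{rq}(P)$ for $q\ge1$. Markov's inequality and the interpolation $\|Z\|_2\le\|Z\|_1^{1/4}\|Z\|_3^{3/4}$ give

$$d(P,Q)\lesssim1,\qquad J(P)\le\int c\,\big(P(1-P)\big)^{1/4}dx\lesssim1,\qquad\|\Phi(X)-\Phi(Y)\|_2\lesssim d(P,Q)^{1/4}. \tag{4.3}$$

**Theorem 4.2.** *Let $\varrho$ be $L$-Lipschitz for $d_{FM,p}$. The following statements, each asserted for some positive exponent, are equivalent.*

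- *(a) Robust error: $d_K(R_N(P),R_N(Q))\lesssim d(P,Q)^\alpha$.*
- *(b) Bootstrap rate: $\mathbb E\,d_K(R_N(P_N),R_N(P))\lesssim N^{-\beta}$.*
- *(c) Small bias: $|\mathbb E\varrho(P_N)-\varrho(P)|\lesssim N^{-1/2-\gamma}$.*
- *(d) Hölder influence function: $\varrho$ is smooth and $\|\iota_P(X)-\iota_Q(Y)\|_2\lesssim d(P,Q)^\eta$.*
- *(e) Normal approximation: $\inf_{v\ge0}d_K(R_N(P),\mathcal N(0,v))\lesssim N^{-\kappa}$.*

By (3.1), every Lipschitz functional has bias $\lesssim N^{-1/2}$. So any polynomial improvement of this bound yields all the other properties. The exponents in the proof are explicit but not optimized.

**Proof.** By (4.3), every exponent may be lowered, so we take them all to be at most $1/4$.

*(a) ⇒ (b).* By the Cauchy–Schwarz and Jensen inequalities and (3.1), the left side of (b) is $\lesssim(\mathbb E\,d(P_N,P))^\alpha\lesssim N^{-\alpha/2}$.

*(b) ⇒ (c).* We use a discrete form of Landau's interpolation argument. Write $B=B_N$ and $b=b_N$. By (b) and (2.1), $|Bb-b|\le CM_rN^{-\beta}$. The operator $B$ is positive and fixes $M_r$, so $|B^ib-b|\le iCM_rN^{-\beta}$. On the other hand, (3.1) gives
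$$\Big|\sum_{i=0}^{n-1}B^ib\Big|=\sqrt N\,|B^n\varrho-\varrho|\le LJ\sqrt n.$$
Thus $|b|\le LJn^{-1/2}+nCM_rN^{-\beta}$. Taking $n=\lceil N^{2\beta/3}\rceil$ proves (c) with $\gamma=\beta/3$.

*(c) ⇒ (a) and (d).* Put $t=d(P,Q)$. From (c), (2.2), (3.3) and (4.3),
$$a_j\lesssim\min\{2^jt^{1/4},\,2^{-2\gamma j}\}\le t^{\gamma/8}\,2^{-\gamma j}.$$
The last step takes the geometric mean with weights $\gamma/2$ and $1-\gamma/2$. The same calculation with $\sqrt N$ in place of $2^j$ gives $|b_N(P)-b_N(Q)|\lesssim t^{\gamma/8}$. Also $\|\ell(X)-\ell(Y)\|_2\le L\|\Phi(X)-\Phi(Y)\|_2\lesssim t^{1/4}$. Proposition 3.1(i) now gives
$$\|T_N(P)-T_N(Q)\|_2\lesssim t^{\gamma/8},$$
which proves (a). Since $\operatorname{sd}b_{4^j}(P^{(j+1)})\lesssim2^{-2\gamma j}$, Proposition 3.1(ii) and (2.3) prove (d).

*(d) ⇒ (e).* Let $\mathbb G=\sqrt N(P_N-P)$, and write $\mathbb G\psi=\int\psi\,d\mathbb G$. For $0\le\theta<1$, the law $P^\theta=(1-\theta)P+\theta P_N$ has the same support as $P$. Therefore
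$$T_N(P)-\mathbb G\iota_P=\int_0^1\mathbb G\psi_\theta\,d\theta,\qquad\psi_\theta=\iota_{P^\theta}-\iota_P.$$
Moving a small mass between two atoms shows that every influence function satisfies $|\iota(x)-\iota(y)|\le L|\Phi(x)-\Phi(y)|$.

Fix the sample, and couple $X\sim P$ with $X^\theta\sim P^\theta$ by quantiles. By (d) and (4.3),
$$\begin{aligned}\|\psi_\theta\|_{L^2(P)}&\le\|\iota_{P^\theta}(X^\theta)-\iota_P(X)\|_2+L\|\Phi(X^\theta)-\Phi(X)\|_2\\&\le\Gamma:=C\big(M_r(P)+M_r(P_N)\big)\,d(P_N,P)^\eta.\end{aligned}$$
As a function of the sample, $\Gamma$ satisfies $\|\Gamma\|_2\lesssim N^{-\eta/2}$, by Hölder's inequality and (3.1).

For $k\ge1$, partition the line into the singletons $\{P^{-1}(i/k)\}$, $0<i<k$, and the remaining open intervals. Discard the null cells. At most $2k$ cells remain, and each is a singleton or has mass at most $1/k$. Put
$$\tilde P=\sum_AP_N(A)\,P(\cdot\mid A),\qquad\chi^2=N\sum_A\frac{(P_N(A)-P(A))^2}{P(A)},$$
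so that $\mathbb E\chi^2\le2k$. Splitting $P_N-P$ at $\tilde P$ gives
$$|\mathbb G\psi_\theta|\le\Gamma\chi+2L\sqrt N\,d(P_N,\tilde P).$$

The difference $P_N(x)-\tilde P(x)$ is the average of $N$ independent copies of $\mathbf 1_{X\le x}-\mathbb P(X\le x\mid\text{cell of }X)$. This variable is centred and has variance at most $\min\{1/k,\,P(x)(1-P(x))\}$. By (4.3), $\sqrt N\,\mathbb E\,d(P_N,\tilde P)\lesssim k^{-1/4}$. With $k=\lceil N^{2\eta/3}\rceil$ we obtain
$$\mathbb E|T_N(P)-\mathbb G\iota_P|\lesssim N^{-\eta/2}\sqrt k+k^{-1/4}\lesssim N^{-\eta/6}.$$

Let $v=\mathbb E\iota_P(X)^2$ and $m_3=\mathbb E|\iota_P(X)|^3\lesssim1$. The mean central limit theorem [18] bounds the Kantorovich distance from the law of $\mathbb G\iota_P$ to $\mathcal N(0,v)$ by $m_3/(v\sqrt N)$ when $v>0$. This distance is also at most $2\sqrt v$, hence at most $(4m_3/\sqrt N)^{1/3}\lesssim N^{-1/6}$. So (e) holds with $\kappa=\eta/6$.

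*(e) ⇒ (c).* Compare the means. ∎

**Remark 4.1.** Under these conditions, the argument for (a) ⇒ (b) also gives
$$\mathbb E\,d_K(R_N(Q_N),R_N(P))\lesssim\big(d(P,Q)+N^{-1/2}\big)^\alpha.$$
A bootstrap run on noisy data therefore approximates the error law of the clean data.

## 5 Application to risk measures

We now take $I=\mathbb R$ and ask for a single modulus on all of $\mathcal M_1^p$, with no moment factor. The following index is modelled on those of [1, 3].

**Definition 5.1 (Index of error robustness).** Put
$$\operatorname{ier}(\varrho)=\big(\inf\{p\ge1:\varrho\text{ is finite and has robust error on }\mathcal M_1^p\text{ for }d_{FM,p}\}\big)^{-1},$$
with value $0$ if the set is empty.

A spectral risk measure [19] has the form $\varrho(P)=\int_0^1P^{-1}(u)\sigma(u)\,du$. The spectrum $\sigma\ge0$ is non-decreasing and right-continuous on $(0,1)$, with integral one. Define
$$s(u)=\sqrt{u(1-u)}\,\sigma(u)\quad(0<u<1),\qquad s(0)=s(1)=0.$$

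**Theorem 5.1.** *Let $\varrho$ be spectral.*

*(i) If $\varrho$ has robust error on $\mathscr D$ for $d_{FM,p}$ with modulus $h$, then for $u,v\in[0,1]$,*
$$|s(u)-s(v)|\le\sqrt{2\pi}\,\min\big\{h(|u-v|),\ h(1)|u-v|^{1/p}\big\}.$$

*(ii) If $|s(u)-s(v)|\le K|u-v|^\alpha$ on $[0,1]$, with $0<\alpha\le1/2$, and $p>1/\alpha$, then for all $P,Q\in\mathcal M_1^p$ and $N\ge1$,*
$$d_K(R_N(P),R_N(Q))\le7K\Big(\frac{2\alpha(p-1)}{p\alpha-1}\Big)^{1-\alpha}d_{FM,p}(P,Q)^\alpha.$$

*(iii) We have $\operatorname{ier}(\varrho)=\sup\{\alpha>0:s\text{ is }\alpha\text{-Hölder on }[0,1]\}\le1/2$, where $\sup\emptyset=0$.*

So one number gives both the critical order of the metric and the best exponent of the modulus. No logarithm is lost in this case.

**Proof.** Put $G(u)=\int_0^u\sigma$ and $\zeta(u)=\sqrt N\big(G(U_N(u))-G(u)\big)$, where $U_N$ is the empirical distribution function of the underlying uniform variables. Then

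$$T_N(P)=-\int\zeta(P(x))\,dx. \tag{5.1}$$

Part (i). For $P=u\delta_0+(1-u)\delta_z$ with $z\ge1$, we have $T_N(P)=-z\zeta(u)$. Since $G$ has one-sided derivatives on $(0,1)$, this converges in law. The negative part of the limit has mean $zs(u)/\sqrt{2\pi}$. The same is trivially true for $u\in\{0,1\}$. As $d_K$ is lower semicontinuous under weak convergence,
$$z\,|s(u)-s(v)|\le\sqrt{2\pi}\,h\big(\Phi(z)|u-v|\big).$$
Use $\Phi(z)\le z^p$, and take $z=1$ and $z=|u-v|^{-1/p}$.

Part (ii). Here $\sigma$ is continuous and square integrable, and $p>2$, so $\varrho$ is finite on $\mathcal M_1^p$. For $0<u<v<1$, put $\delta=v-u$ and $y=v(1-u)\ge\delta$. The indicators of $\{U\le u\}$ and $\{U\le v\}$ have correlation $\sqrt{1-\delta/y}\ge1-\delta/y$. Moreover $s(u)\le K(2u(1-u))^\alpha$, so $s(u)s(v)\le2K^2y^{2\alpha}$. Hence

$$\begin{aligned}V(u,v)&:=\operatorname{Var}\big(\sigma(v)\mathbf 1_{U\le v}-\sigma(u)\mathbf 1_{U\le u}\big)\\&\le(s(v)-s(u))^2+2s(u)s(v)\,\delta/y\le5K^2\delta^{2\alpha}.\end{aligned} \tag{5.2}$$

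Let $w$ and $\hat w$ be the true and empirical masses of the three cells cut out by $u$ and $v$. Put $\chi^2=N\sum_i(\hat w_i-w_i)^2/w_i$, so that $\mathbb E\chi^2=2$. Let $u_\theta=(1-\theta)u+\theta U_N(u)$, and define $v_\theta$ likewise. The cells cut out by $u_\theta$ and $v_\theta$ have lengths at least $(1-\theta)w_i$. The Cauchy–Schwarz inequality, weighted by these lengths, gives
$$\sqrt N\,\Big|\frac d{d\theta}\big(G(v_\theta)-G(u_\theta)\big)\Big|\le\frac{\chi\sqrt{V(u_\theta,v_\theta)}}{\sqrt{1-\theta}}.$$
By Jensen's inequality, $\mathbb E(v_\theta-u_\theta)^{2\alpha}\le\delta^{2\alpha}$. Integrating in $\theta$ and using (5.2), we get
$$\mathbb E|\zeta(v)-\zeta(u)|\le2\sqrt{10}\,K\delta^\alpha\le7K\delta^\alpha.$$
Bounded convergence extends this to $u=0$ and $v=1$. By (5.1) and Hölder's inequality,
$$\mathbb E|T_N(P)-T_N(Q)|\le7K\int|P(x)-Q(x)|^\alpha dx\le7K\Big(\int c^{-\alpha/(1-\alpha)}dx\Big)^{1-\alpha}d(P,Q)^\alpha.$$
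The last integral equals $2\alpha(p-1)/(p\alpha-1)$.

Part (iii). Near $u=1$, $s(u)$ is bounded below by a positive multiple of $\sqrt{1-u}$. So no exponent above $1/2$ is possible. Now combine (i) and (ii). ∎

**Example 5.1 (Continuous spectra).** The mean and every Lipschitz spectrum have index $1/2$. The unbounded spectrum $\gamma(1-u)^{\gamma-1}$, $0<\gamma<1$, has index $(\gamma-1/2)_+$. The bounded spectrum $1+\operatorname{sign}(u-\frac12)|u-\frac12|^a$, $0<a\le1/2$, has index $a$.

**Example 5.2 (CVaR).** The spectrum of CVaR has a jump. By Theorem 5.1(i), its error has no modulus for any $p$, and its index is $0$. The obstruction is a gap at the quantile, familiar from trimmed means [20].

**Example 5.3 (Semi-deviation and shortfall risk).** On $\{-1,0,1\}$, with weights $w_{-1},w_0,w_1$ and mean $m$, the upper semi-deviation equals $w_1(1-m)+w_0\max\{-m,0\}$. Next take the shortfall risk with loss $x_+$ and threshold $x_0>0$, evaluated at $(1-u)\delta_0+u\delta_{2x_0}$. It equals $x_0(2u-1)$ for $u\le1/2$ and $x_0(2-1/u)$ for $u\ge1/2$. Neither functional is smooth. By Theorem 4.1(ii), on a bounded interval containing these atoms, not even the mean of the error has a Hölder modulus.

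**Example 5.4 (Quadratic optimized certainty equivalent).** Let $I$ be bounded, and let $\varrho(P)=\min_m\{m+\int l(x-m)\,dP\}$ with $l'(x)=(1+x)_+$. The unique minimizer $m_P$ lies in $I$ and solves $\mathbb E(1+X-m)_+=1$. In particular, $\varrho$ is Lipschitz.

The equation forces $\mathbb P(X>m_P-1)\ge1/(1+|I|)$. Its left side is convex in $m$, so $|m_P-m_Q|\le(1+|I|)\,d_K(P,Q)$. By the envelope theorem, $\varrho$ is smooth and $\iota_P$ is $l(\cdot-m_P)$ minus its mean. Thus (d) holds with $\eta=1/2$, and all five properties of Theorem 4.2 follow.

## Appendix A

In both appendices $I$ is bounded, $t=d_K(P,Q)$, $\delta=N^{-1/2}$, and $m(P)$ is the mean. We begin with two observations.

*Monetary extensions.* Let $\bar d(P,Q)\le2t$ be the Kantorovich distance between the centred laws. A $\bar d$-Lipschitz function $g$ of laws on $I$ has a $\bar d$-Lipschitz extension to $\mathcal M_1^1$, by McShane's formula. The extension is translation invariant. Choose $\varepsilon\in(0,1]$ so that $\varepsilon g$ is $1$-Lipschitz for $d_K$. Then $m+\varepsilon g$ is cash additive and $2$-Lipschitz. It is monotone because $d_K(P,Q)=m(Q)-m(P)$ when $Q$ stochastically dominates $P$.

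*Polynomial statistics.* Let $D(P)=H(\int k\,dP)$, with $H$ polynomial and $k$ bounded, both possibly vector valued. Let $\lambda_P$ be its influence function, and put $\Delta_P=\sqrt N(D(P_N)-D(P))$. Taylor's formula gives

$$\begin{gathered}\|\Delta_P\|_2\le C,\qquad\mathbb E|\Delta_P-\mathbb G\lambda_P|\le C\delta,\\\mathbb E|\Delta_P-\Delta_Q|+\|D(P_N)-D(Q_N)\|_2\le C\|k(X)-k(Y)\|_2,\end{gathered} \tag{A.1}$$

where $C$ depends only on $H$ and $\sup|k|$.

The expression $(f(z+\delta\Delta)-f(z))/\delta$ is $\|\nabla f\|_\infty$-Lipschitz in $\Delta$ and $|\Delta|\operatorname{Lip}(\nabla f)$-Lipschitz in $z$. So if $D$ is a fixed polynomial in the moments, the normalized errors of $f\circ D$ at $P$ and $Q$ differ in $L^1$ by at most

$$C\big(\|\nabla f\|_\infty\sqrt t+\operatorname{Lip}(\nabla f)\,t\big). \tag{A.2}$$

**Proof of Proposition 4.1(i).** We use the standard device of a slowly turning spiral, placed so that the turning does not affect the variance. Replacing $h$ by $h\wedge1$, assume that it is bounded. Concavity of $h^2$ implies that $h(r)/r$ is non-increasing, that $0\le h'(r)\le h(r)/r$ almost everywhere, and that $\sqrt r\le Ch(r)$ on bounded sets.

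Let $\mu_k$ be the central moments of $P$, and put
$$D(P)=\Big(\frac{\mu_2-1}{\sqrt2},\ \frac{\mu_3}{\sqrt6},\ \mu_4-3,\ \mu_5,\ \mu_6-15\Big).$$
With $\bar x=x-m(P)$, the first two coordinates of $\lambda_P$ are $(\bar x^2-\mu_2)/\sqrt2$ and $(\bar x^3-\mu_3-3\mu_2\bar x)/\sqrt6$. The covariance matrix of $\bar x$ and these two functions is a polynomial in $D(P)$. At $D(P)=0$ it is the identity, by the orthogonality of the Hermite polynomials. So it equals $\mathrm{Id}+O(|D(P)|)$.

Let $\phi_0(r)=\int_r^1h(u)\,du/u$. For $\tau>0$, let $\phi_\tau=\phi_0$ on $[\tau,\infty)$, and let $\phi_\tau(r)=\phi_0(\tau)+\frac12h(\tau)(1-r^2/\tau^2)$ on $[0,\tau]$. Put
$$e(\phi)=(\cos\phi,\sin\phi,0,0,0),\qquad F_\tau(z)=z\cdot e(\phi_\tau(|z|)),\qquad F_0(0)=0.$$
With $r=|z|\vee\tau$, the gradient and Hessian of $\phi_\tau(|z|)$ are $O(h(r)/r)$ and $O(h(r)/r^2)$ almost everywhere. For $|z|\le\tau$, we also have $|\phi_0-\phi_\tau|(|z|)\le h(\tau)(\frac12+\log(\tau/|z|))$. Consequently

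$$\|F_\tau-F_0\|_\infty\le C\tau h(\tau),\qquad\operatorname{Lip}(\nabla F_\tau)\le\frac{Ch(\tau)}\tau,\qquad|\nabla F_\tau(z)-e(\phi_\tau(|z|))|\le h(|z|\vee\tau). \tag{A.3}$$

In particular $F_0\circ D$ is $\bar d$-Lipschitz. Fix $\varepsilon$ as above, put $\varrho_\tau=m+\varepsilon F_\tau\circ D$, and write $R_N^\tau$ for its error law. The required functional is $\varrho_0$.

Let $t>0$. By (A.2) and (A.3), $d_K(R_N^t(P),R_N^t(Q))\le Ch(t)$. So robustness follows once we show, for every $P$, that

$$d_K(R_N^0(P),R_N^t(P))\le Ch(t). \tag{A.4}$$

If $t\le\delta$, this follows from the first bound in (A.3). If $t>\delta$, the same bound lets us replace $R_N^0$ by $R_N^\delta$ at cost $Ch(\delta)$. Put $z=D(P)$. For $\tau\in\{\delta,t\}$, (A.1) and (A.3) show that the normalized error of $\varrho_\tau$ is within $Ch(t)$ in $L^1$ of
$$\mathbb G\big(\bar x+\varepsilon\nabla F_\tau(z)\cdot\lambda_P\big).$$
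If $|z|\ge t$, these two linear statistics coincide. If $|z|<t$, both have variance $1+\varepsilon^2+O(h(t))$. Their summands are bounded, so by [18] each is within $C\delta$ in $d_K$ of the centred normal law with its variance. This proves (A.4).

Finally, let $P^\circ$ be the four-point Gauss–Hermite law. Its atoms $\pm\sqrt{3\pm\sqrt6}$ lie in $[-3,3]$, and its first seven moments are standard normal. For small $u>0$, the law $P^u=(1+u(x^2-1))P^\circ$ is symmetric, and $D(P^u)=uv$ for a vector $v$ with $v_1=\sqrt2$ and $v_2=0$. Hence
$$\frac{\varrho_0(P^u)-\varrho_0(P^\circ)}u=\varepsilon\sqrt2\,\cos\phi_0(u|v|).$$
This has no limit as $u\downarrow0$, because $\phi_0$ is continuous on $(0,\infty)$ and $\phi_0(0+)=\infty$. ∎

## Appendix B

**Proof of Proposition 4.1(ii).** Let $1/\tau$ be a large even integer, and put $\Lambda=\alpha\log(1/\tau)$. No constant below depends on $\tau$. Let $\Psi$ be the odd function with
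$$\Psi'(v)=\log_+\frac{\tau^{1-\alpha}}{|v|\vee\tau}.$$
Then $|\Psi|\le\tau^{1-\alpha}$, $|\Psi'|\le\Lambda$ and $\operatorname{Lip}(\Psi')\le1/\tau$. Define
$$a(P)=\Big|\int e^{i\pi x/\tau}dP\Big|^2,\qquad D(P)=\operatorname{Var}(P)-\tfrac29,\qquad\varrho=m+\varepsilon\tau^\alpha a\,\Psi(D).$$
The $\bar d$-Lipschitz constant of $\tau^\alpha a\Psi(D)$ is at most $C(1+\tau^\alpha\Lambda)\le C$. So a single $\varepsilon$ makes $\varrho$ monetary and $2$-Lipschitz for every $\tau$.

*The bias.* Write $b_N=\varepsilon\tau^\alpha(aA_1+A_2)$, where
$$A_1(P)=\sqrt N\,\mathbb E\big[\Psi(D(P_N))-\Psi(D(P))\big],\qquad A_2(P)=\sqrt N\,\mathbb E\big[(a(P_N)-a(P))\Psi(D(P_N))\big].$$
By (A.1), $|A_2|\le C$. To bound $A_1$, define $\tilde\Psi$ like $\Psi$, but with denominator $|v|\vee\tau\vee\delta$. Then $|\Psi-\tilde\Psi|\le\delta$, $|\tilde\Psi'|\le\log(1/\delta)$ and $\operatorname{Lip}(\tilde\Psi')\le1/\delta$. Since $|\mathbb E\Delta_P|\le C\delta$, Taylor's formula gives $|A_1|\le2+C\delta\log(1/\delta)+C\le C$. Thus $|b_N|\le C\tau^\alpha$, which proves (4.1) for $t\ge\tau$.

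Now let $t<\tau$. We have $|a(P)-a(Q)|\le Ct/\tau$ and $\|e^{i\pi X/\tau}-e^{i\pi Y/\tau}\|_2\le C\sqrt{t/\tau}$. By (A.1) and (A.2),
$$|A_1(P)-A_1(Q)|+|A_2(P)-A_2(Q)|\le C\big(\Lambda\sqrt t+t/\tau+\sqrt{t/\tau}\big)\le C\sqrt{t/\tau}.$$
Hence $|b_N(P)-b_N(Q)|\le C\tau^\alpha\sqrt{t/\tau}\le Ct^\alpha$.

*The error law.* Consider $(1-u)\delta_0+u\delta_z$ at $u=1/3$, for $z=1$ and $z=1-\tau$. These two laws are at distance $\tau/3$. Both have $|D|<\tau$, and their values of $a$ are $1$ and $1/9$. At each of them,
$$\partial_u\varrho=1+\tfrac13\varepsilon a\,\tau^\alpha\Lambda+O(\tau).$$
By the delta method, their normalized errors converge to centred normal laws with standard deviations $\frac{\sqrt2}3|\partial_u\varrho|$. For small $\tau$ these differ by at least a constant multiple of $\tau^\alpha\log(1/\tau)$. Lower semicontinuity of $d_K$ completes the proof. ∎
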